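# Graph-based Sample Complexity for Causal Effects from Sparse Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much data is needed to estimate an identifiable causal effect when the covariates have large domains and the empirical tables are almost empty. One might expect the answer to depend on the largest table of some estimand, or on the sizes of the families and c-components of the diagram. We show that, under bounded overlap, it depends on the pairwise intersections of the families.

Add a bidirected edge between any two variables whose families intersect in a set with more than $K$ configurations, and let $K^*$ be the least $K$ for which the query stays identifiable. For every fixed diagram and query, $K^*\cdot\mathrm{poly}(1/\epsilon)$ samples suffice for error $\epsilon$, even if a small fraction of the rows is corrupted. Every estimator that tolerates a fixed fraction of corrupted rows needs $\Omega(K^*)$ samples. Without corruption the sample complexity lies between $\sqrt{K^*}$ and $K^*$, and neither exponent can be improved. The parameter is computable in polynomial time, and it can be linear in the domain size when every estimand contains a table of arbitrarily high dimension.

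## 1 Introduction

An identifiable causal query is usually answered by deriving an estimand from the diagram and substituting empirical frequencies into it. Dechter, Raichev, Ihler and Tian (2024) showed that this substitution can be fast even when the estimand has very large tables. A dataset of $t$ rows fills at most $t$ cells of each table, so the running time is controlled by hypertree width.

Sparse tables, however, need not give an accurate answer. On the chain diagram, whose estimand has hypertree width 1, the plug-in computed from sparse data is exactly the observed joint frequency of treatment and outcome (Proposition 1). This raises a question about the query itself, whatever estimand is used: how sparse can the data be before no method can estimate the effect?

Earlier answers cover particular diagrams or give upper bounds. Robins and Ritov (1997) showed that adjustment for a continuous confounder admits no uniformly consistent estimator without further assumptions, and Bellot (2026) studies such instability in semi-Markovian models. For one discrete confounder, Zeng et al. (2024) found the sample complexity to be nearly linear in its domain size. Bhattacharyya et al. (2020, 2021) gave efficient algorithms for learning interventional distributions, in which the exponent of the domain size grows with in-degree times c-component size. Their lower bounds concern specially constructed diagrams.

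We answer the question for every diagram and every identifiable query, in models with bounded overlap. The principle is that two variables whose families share a set with more configurations than there are samples must be treated as confounded, and that nothing else is lost. The effect can be estimated robustly when, and only when, it remains identifiable after these confounding edges are added.

The main work is the positive direction, since neither the conditional probability tables nor the c-factors can be learned at this sample size. We replace them by approximations built from small tables, and prove that the approximations obey the identification rules of the augmented diagram. We then compare the resulting parameter with the widths of estimands, including those of the benchmarks of Dechter et al. Our bounds concern growth in the domain sizes for a fixed diagram. The constants are large, and we do not claim that the estimator is computationally efficient.

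## 2 Background

**Definition 1 (causal Bayesian network).** A *diagram* $G$ has a set $V$ of $n$ observed variables, acyclic directed edges, and bidirected edges. A *model* on $G$ gives each bidirected edge a latent variable with a finite domain of any size. The latent variables $U$ are independent. Each $v\in V$ has $k_v\ge2$ values and a conditional probability table (CPT) $p_v(\cdot\mid c)$, with one row for each configuration $c$ of its observed and latent parents. The observational distribution is $P=\mathbb E_U\prod_{v\in V}p_v$.

**Causal effects.** Fix disjoint sets $X,Y\subseteq V$ of treatments and outcomes, with values $x,y$. The remaining variables are *covariates*. Let $Y^*$ consist of $Y$ and its ancestors in the diagram with $X$ deleted. The query is

$$\theta=P(y\mid do(x))=\sum_{Y^*\setminus Y}\mathbb E_U\prod_{v\in Y^*}p_v\,\Big|_{X=x,\;Y=y}.\tag{1}$$

It is *identifiable* if $P$ determines $\theta$ among strictly positive models.

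### 2.1 Graph concepts

The *family* $\mathrm{fa}(v)$ consists of $v$ and its observed parents. The *separator* of two distinct variables is $\mathrm{sep}(u,v)=\mathrm{fa}(u)\cap\mathrm{fa}(v)$. Separators are thus the edge labels of the dual graph of the families. The *size* of a set $S\subseteq V$ is its number of configurations, $k_S=\prod_{v\in S}k_v$.

A set is *connected* if the bidirected edges inside it connect it. The *c-components* of a set are its maximal connected subsets.

**Theorem 1 (identification; Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006).** *The query is identifiable if and only if every c-component of $Y^*$ can be reached from $V$ by a sequence of the following operations:*

1. *delete from the current set a variable that has no child in that set;*
2. *replace the current set by one of its c-components.*

Suppose a c-component $D$ of $Y^*$ cannot be reached. Apply the operations as long as possible while retaining $D$. This stops at a connected set $F\supsetneq D$ in which every variable of $F\setminus D$ has a child in $F$. Maximality of $D$ gives $F\not\subseteq Y^*$. We call $(D,F)$ a *hedge*.

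### 2.2 Sample complexity

**Definition 2 (bounded overlap).** Fix an integer $B\ge4$, and assume that each treatment and outcome has at most $B$ values. The class $\mathfrak M$ consists of the models in which

1. $p_v(a\mid c)\le B\,p_v(a\mid c')$ for all variables $v$, values $a$ and rows $c,c'$;
2. each treatment takes its value in $x$ with marginal probability at least $1/B$.

The domain sizes and marginal distributions of the covariates are unrestricted, and the marginals are unknown.

**Definition 3 (sample complexity).** An *estimator* is any function of the dataset. Let $t^*(\epsilon,\rho)$ be the least $t\ge1$ for which some estimator has the following property in every model of $\mathfrak M$. With probability at least $2/3$ over $t$ independent rows from $P$, its error is at most $\epsilon$ however one alters at most $\rho t$ of the rows.

The ordinary minimax sample complexity is $t^*(\epsilon,0)$. In Sections 3 and 4, all constants, including those in $O(\cdot)$, depend only on $n$ and $B$.

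## 3 Causal Effect Estimation from Sparse Data

Two examples motivate the parameter. In both, every covariate has $k$ values.

**Example 1 (back-door).** Let $X\to Y$, and let $Z_1,\dots,Z_d$ be parents of both variables. Both CPTs may depend on the same random function $h(Z_1,\dots,Z_d)$. If $t\ll k^d$, almost every row presents a new argument to $h$. The values of $h$ then behave like an unobserved confounder of $X$ and $Y$.

**Example 2 (ladder).** Let $X\to Y$, and let $X\leftarrow Z_i\to W_i\to Y$ for $i=1,\dots,d$. Every adjustment set still has at least $d$ covariates, and the CPTs of $X$ and $Y$ still have at least $k^d$ rows. But no two families share more than one variable. We will see that a number of samples linear in $k$ suffices.

**Definition 4 (critical size and hedge width).** For an integer $K\ge1$, form $G_K$ from $G$ by adding a bidirected edge $u\leftrightarrow v$ whenever $k_{\mathrm{sep}(u,v)}>K$. The *critical size* of an identifiable query is

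$$K^*=\min\{K:\text{ the query is identifiable in }G_K\}.$$

Its *hedge width* $\omega$ is the least $w\ge0$ such that it remains identifiable after adding $u\leftrightarrow v$ whenever $\mathrm{sep}(u,v)$ contains more than $w$ covariates.

Removing bidirected edges preserves identifiability, so the query is identifiable in $G_K$ for every $K\ge K^*$. Both parameters can be computed by $O(n^2)$ applications of Theorem 1. If all covariates have $k$ values, then $k^\omega\le K^*\le B^nk^\omega$.

Examples 1 and 2 have hedge widths $d$ and $1$. A large separator need not matter: if $X\to W\to Y$ and $Z_1,\dots,Z_d$ are parents of $W$ and $Y$ only, then $\omega=0$.

**Tests built from small tables.** Set $K=\max(K^*,B)$ and $\Lambda=B^{2n}$, and choose $\eta\in(0,1]$. A set is *small* if its size is at most $K$, and a variable $v$ is small if $\{v\}$ is. All treatments and outcomes are small.

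A *program* is a sequence of real functions of the observed variables. Each step is one of the following:

1. a $\{0,1\}$-valued function of a small set, or one of the constants $\eta,\Lambda,1/\Lambda$;
2. the sum, difference, product, maximum or minimum of two earlier functions, or the sign of one;
3. an earlier function with one variable fixed to one value.

These functions depend only on small variables, although they may involve many of them jointly. Let $\mathcal T_m$ be the set of $[-1,1]$-valued functions occurring in programs of length at most $m$, and define

$$\mathrm{dist}(P,P')=\max_{g\in\mathcal T_m}\,\bigl|\mathbb E_Pg-\mathbb E_{P'}g\bigr|.$$

Each step has at most $2^{n+K}+3+6m^2+mnK$ nontrivial choices. Hence

$$\ln|\mathcal T_m|=O\bigl(m(K+\ln m)\bigr).\tag{2}$$

**Algorithm 1** fits a full model and reads the effect from it, as in the model-completion approach of Raichev et al. (2024). The fit is by minimum distance (Yatracos, 1985).

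> **Algorithm 1: Small-Table Model Completion**
>
> **Input:** a diagram, an identifiable query, a dataset, and parameters $B,\eta,m$.
>
> 1. Compute $K^*$ and the empirical distribution $\hat P$.
> 2. Choose a model in $\mathfrak M$ whose observational distribution minimizes $\mathrm{dist}(\cdot,\hat P)$ to within $\eta$.
> 3. Return the value of (1) in that model.

**Theorem 2 (soundness).** *Put $\zeta=\eta^{2^{-2^n}}$. There is a constant $C_0$ such that, for $m\ge C_0/\eta^2$, any two models in $\mathfrak M$ satisfy*

$$|\theta-\theta'|=O\bigl(\mathrm{dist}(P,P')+\zeta\bigr).$$

**Complexity.** The next theorem is our main result.

**Theorem 3 (complexity).** *There are constants $a,c,C>0$, depending only on $n$ and $B$, such that for every diagram, every identifiable query, all domain sizes, all $0<\epsilon\le c$ and all $0\le\rho\le\epsilon/C$,*

$$c\,\max\bigl\{\sqrt{K^*},\ \rho K^*\bigr\}\ \le\ t^*(\epsilon,\rho)\ \le\ (C/\epsilon)^a\,K^*.$$

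*In particular, for fixed $\epsilon$ and $\rho>0$ in this range, the sample complexity is $\Theta(K^*)$. It is $\Theta(k^\omega)$ when all covariates have $k$ values.*

*Proof of the upper bound.* Altering $\rho t$ rows changes each empirical mean by at most $2\rho$. By Hoeffding's inequality, a union bound and (2), with probability at least $2/3$ every permitted alteration satisfies

$$\mathrm{dist}(\hat P,P)\le2\rho+O\Bigl(\sqrt{m(K+\ln m)/t}\Bigr).$$

The true model is a candidate in step 2, so the chosen model is within $2\,\mathrm{dist}(\hat P,P)+\eta$ of $P$. Choose $\eta$ so that $\zeta$ is a sufficiently small constant multiple of $\epsilon$, and let $m=\lceil C_0/\eta^2\rceil$. By Theorem 2, any $t\ge m(K+\ln m)/\zeta^2$ gives error at most $\epsilon$. Finally, $K\le BK^*$. ∎

The lower bound is proved in Section 4. The theorem also identifies the diagrams in which the Robins–Ritov phenomenon occurs.

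**Corollary 1.** *Let the domain sizes of the covariates in a set $Z$ tend to infinity, with all other domain sizes fixed. Then $t^*(\epsilon,0)$ stays bounded for every $\epsilon>0$ if and only if the query remains identifiable after adding $u\leftrightarrow v$ whenever $\mathrm{sep}(u,v)$ meets $Z$.*

*Proof.* If it remains identifiable, then $K^*\le k_{V\setminus Z}$. Otherwise $K^*\ge\min_{v\in Z}k_v$. ∎

### 3.1 Proof of soundness

Fix two models $M,M'\in\mathfrak M$ and write $\delta=\mathrm{dist}(P,P')$.

**A common reference measure.** Let $\nu_v$ be the marginal of $v$ in $M$. It is an average of the rows of $p_v$. Therefore $p_v=f_v\nu_v$ with $f_v\in[1/B,B]$, where we set $f_v=1$ outside the support of $\nu_v$. Write $p'_v=f'_v\nu'_v$ in the same way.

If $v$ is small, then $\nu_v$ and $\nu'_v$ are within $\delta$ in total variation. Replace each row of $p'_v$ by the normalization of $f'_v\nu_v$, and let $f'_v$ now denote its density with respect to $\nu_v$. Each row moves by at most $2B\delta$ in total variation. Coupling the variables in topological order shows that $P'$ and $\theta'$ move by at most $2nB\delta$. It therefore suffices to treat the modified $M'$, which is at distance $O(\delta)$ from $M$. Put $\mu_v=\nu_v$.

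If $v$ is not small, give it a pair of values with distribution $\mu_v=\nu_v\otimes\nu'_v$. The densities of $M$ read the first value and those of $M'$ read the second. No program reads either.

Expectations $\mathbb E$ and norms now refer to the product measure $\mu=\bigotimes_v\mu_v$. Every $f_v$ and $f'_v$ lies in $[B^{-2},B^2]$ and averages to 1 over $v$. Define the normalized c-factors

$$q[S]=\mathbb E_U\prod_{v\in S}f_v\ \in\ [1/\Lambda,\Lambda],$$

and define $q'[S]$ likewise. Both have the following properties.

- **(Q1)** If $w\in S$ has no child in $S$, averaging $q[S]$ over $w$ gives $q[S\setminus\{w\}]$.
- **(Q2)** If $S_1,S_2$ are disjoint and no bidirected edge of $G$ joins them, then $q[S_1\cup S_2]=q[S_1]\,q[S_2]$.
- **(Q3)** For every function $g$ of the small variables, $\mathbb E_Pg=\mathbb E[q[V]\,g]$.
- **(Q4)** $\theta=\mathbb E\bigl[q[Y^*]\,\mathbf 1_{X=x,Y=y}\bigr]/\mu(X=x)$, and $\mu(X=x)\ge B^{-n}$.

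**Approximating the c-factors.** Given a program, a *test of cost $r$* is a $[-1,1]$-valued function obtainable by appending at most $r$ steps. Put $R=2^n(n+12)$. The next lemma uses the boosting proof of weak regularity (Frieze and Kannan, 1999; Trevisan et al., 2009).

**Lemma 1 (approximation).** *There is a program of length $O(1/\eta^2)$ containing, for every $S\subseteq V$, functions $\bar q[S]$ and $\bar q'[S]$ with values in $[1/\Lambda,\Lambda]$, such that every test $g$ of cost $R$ satisfies*

$$\bigl|\mathbb E[(q[S]-\bar q[S])\,g]\bigr|\le\eta,\qquad\bigl|\mathbb E[(q'[S]-\bar q'[S])\,g]\bigr|\le\eta.\tag{3}$$

*Proof.* Start with every approximation equal to 1. Suppose a test $g$ violates (3) for a c-factor $q$ and its current approximation $\bar q$. Append the steps computing $g$. Replace $\bar q$ by $\bar q\pm\eta g$, using the sign of $\mathbb E[(q-\bar q)g]$, and clip the result to $[1/\Lambda,\Lambda]$.

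Before clipping, $\mathbb E[(q-\bar q)^2]$ falls by at least $2\eta^2-\eta^2$. Clipping cannot increase it. There are $2^{n+1}$ c-factors, so the process stops after at most $2^{n+1}\Lambda^2/\eta^2$ rounds. Each round appends $R+O(1)$ steps. ∎

Fix this program, and choose $C_0$ so that $\mathcal T_m$ contains every test of cost $R$.

Approximation in the sense of (3) is not in general preserved by products. The central lemma says that it is preserved across small separators. Its proof uses repeated Cauchy–Schwarz, as in hypergraph regularity (Gowers, 2007). It is a quantitative relative of the conditional independence properties used by Tao (2007).

**Lemma 2 (factorization).** *If $S_1,S_2$ are disjoint and no bidirected edge of $G_K$ joins them, then*

$$\bigl\|\bar q[S_1\cup S_2]-\bar q[S_1]\,\bar q[S_2]\bigr\|_1=O(\zeta).$$

*The same holds for $\bar q'$.*

*Proof.* For a collection $J$ of subsets of $V$, a *$J$-product* is a function $\prod_{A\in J}\phi_A$, where $\phi_A$ takes values in $[0,1]$ and depends only on $A$.

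Let $J_0$ be the collection of small sets. For $j=1,2$, let $I_j$ consist of the small sets and all subsets of the families $\mathrm{fa}(v)$, $v\in S_j$. These collections are closed under taking subsets, and $q[S_j]/\Lambda$ is an average of $I_j$-products. Every separator between $S_1$ and $S_2$ is small, so

$$I_1\cap I_2=J_0.$$

List $I_2\setminus J_0$ as $A_1,\dots,A_\ell$ in nondecreasing order of cardinality, and put $J_i=J_0\cup\{A_1,\dots,A_i\}$. Here $\ell<2^n$. No member of $I_1\cup J_{i-1}$ contains $A_i$, while every proper subset of $A_i$ belongs to $J_{i-1}$. Therefore

$$A\cap A_i\in J_{i-1}\qquad\text{for all }A\in I_1\cup J_{i-1}.\tag{4}$$

Let $\Gamma=(q[S_1]-\bar q[S_1])/(2\Lambda)$. It is an average of functions $g_0T_0$, where $T_0$ is an $I_1$-product and $g_0$ is either $1$ or $-\bar q[S_1]/\Lambda$. Define

$$\gamma_i=\sup_{g,T}\bigl|\mathbb E[\Gamma gT]\bigr|,$$

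where $T$ ranges over $J_i$-products and $g$ over tests of cost $r_i=10+(\ell-i)(n+10)$.

First we bound $\gamma_0$. Thresholding each factor at an independent uniform level writes a $J_0$-product as an average of products of at most $2^n$ indicators on small sets. Since $r_0+2^{n+1}\le R$, inequality (3) gives $\gamma_0\le\eta$.

Next we show that $\gamma_i^2\le\gamma_{i-1}$. Write a $J_i$-product as $T'\phi_{A_i}$, where $T'$ is a $J_{i-1}$-product, and put $H=\Gamma gT'$. A superscript $z$ will mean that the variables outside $A_i$ are fixed to $z$. Since $\mu$ is a product measure, Cauchy–Schwarz gives

$$\bigl|\mathbb E[H\phi_{A_i}]\bigr|^2\le\mathbb E\bigl[(\mathbb E[H\mid A_i])^2\bigr]=\mathbb E_z\,\mathbb E[H\,H^z].$$

Expand the copy of $\Gamma$ inside $H^z$ as an average of functions $g_0T_0$. The right side becomes an average of terms

$$\mathbb E\bigl[\Gamma\cdot g\,(gg_0)^z\cdot T'\,(T'T_0)^z\bigr].$$

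The function $g\,(gg_0)^z$ is a test of cost $r_i+n+10=r_{i-1}$. By (4), $T'(T'T_0)^z$ is a $J_{i-1}$-product. Each term is therefore at most $\gamma_{i-1}$. It follows that $\gamma_\ell\le\eta^{2^{-\ell}}\le\zeta$.

Finally, let $g=\operatorname{sign}\bigl(\bar q[S_1\cup S_2]-\bar q[S_1]\bar q[S_2]\bigr)$, a test of cost 3. Then

$$\begin{aligned}
\mathbb E\bigl[\bar q[S_1\cup S_2]\,g\bigr]&=\mathbb E\bigl[q[S_1]\,q[S_2]\,g\bigr]+O(\eta)\\
&=\mathbb E\bigl[\bar q[S_1]\,q[S_2]\,g\bigr]+O(\zeta)\\
&=\mathbb E\bigl[\bar q[S_1]\,\bar q[S_2]\,g\bigr]+O(\zeta).
\end{aligned}$$

The first line uses (3) and (Q2). The second uses $\gamma_\ell\le\zeta$ and $J_\ell=I_2$. The third uses (3) with the test $\bar q[S_1]g/\Lambda$. By the choice of $g$, this is the claim. ∎

*Proof of Theorem 2.* Let $\Delta(S)=\|\bar q[S]-\bar q'[S]\|_1$, and call $S$ *matched* if $\Delta(S)=O(\delta+\zeta)$. We follow the operations of Theorem 1 in $G_K$. The number of steps is bounded in terms of $n$, so the implied constants remain bounded.

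*The set $V$ is matched.* Apply (3) and (Q3) to $\operatorname{sign}(\bar q[V]-\bar q'[V])$, which belongs to $\mathcal T_m$.

*Operation 1 preserves matching.* Let $w\in S$ have no child in $S$. Put $S^-=S\setminus\{w\}$ and $g=\operatorname{sign}(\bar q[S^-]-\bar q'[S^-])$. Let $\tilde g$ be the average of $g$ over $w$, which is an average of tests of cost 3. By (Q1),

$$\mathbb E\bigl[(q[S^-]-q'[S^-])\,g\bigr]=\mathbb E\bigl[(q[S]-q'[S])\,\tilde g\bigr].$$

Four applications of (3) give $\Delta(S^-)\le\Delta(S)+4\eta$.

*Operation 2 preserves matching.* Let $S$ be matched, let $S_1$ be one of its c-components in $G_K$, and let $S_2=S\setminus S_1$. Use a superscript $i$ for intersection with the first $i$ variables of a topological order. Every $S^i$ is matched, by repeated use of operation 1. Lemma 2 then gives

$$\bigl\|\bar q[S_1^i]\,\bar q[S_2^i]-\bar q'[S_1^i]\,\bar q'[S_2^i]\bigr\|_1=O(\delta+\zeta).\tag{5}$$

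We show by induction that $S_1^i$ and $S_2^i$ are both matched. For $i=0$ both equal $S^0$. In passing from $i-1$ to $i$, at least one of them is unchanged and hence matched. The other is matched by (5) and the inequality

$$|u-u'|\le\Lambda\,|uw-u'w'|+\Lambda^2|w-w'|\qquad(u,u',w,w'\in[1/\Lambda,\Lambda]).$$

Taking $i=n$ shows that $S_1$ is matched.

The query is identifiable in $G_K$, so every c-component of $Y^*$ in $G_K$ is matched. Repeated use of Lemma 2 shows that their union $Y^*$ is matched. The indicator $\mathbf 1_{X=x,Y=y}$ is a test of cost $2n$. Hence (3) and (Q4) give $|\theta-\theta'|=O(\delta+\zeta)$. ∎

## 4 The Matching Lower Bound

We may assume $K^*\ge2$. Then $G^-=G_{K^*-1}$ has a hedge $(D,F)$. We build two observationally equivalent models on $G^-$, and then simulate their additional latent variables on $G$.

### 4.1 Two models on the augmented diagram

The construction combines the parity argument of Shpitser and Pearl (2006) with product perturbations like those of Evans (2018). We give it in full because we need binary variables and a fixed overlap constant.

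**Lemma 3.** *There are two binary models on $G^-$, with all CPT entries in $[1/4,3/4]$, that have the same observational distribution and whose effects satisfy $|\theta_1-\theta_2|\ge\beta8^{-n}$, where $\beta=2^{-n(n+2)}$.*

*Proof.* Write the value of $v$ as a sign $s_v$. Densities and c-factors are taken with respect to uniform signs.

For each $u\in Y^*\setminus Y$, choose a child in $Y^*$. For $v\in Y^*$, let $\chi_v$ be the product of $s_v$ and the signs of the variables that chose $v$. Under uniform signs the $\chi_v$ are independent and uniform, and

$$\prod_{v\in Y^*}\chi_v=\prod_{v\in Y}s_v.\tag{6}$$

Define base densities $b_v=1+\chi_v/4$ for $v\in Y^*\setminus D$, and $b_v=1$ otherwise.

Let $H$ be a nonempty connected set in $G^-$. Consider a sum of at most $2^n$ terms

$$\Psi=\sum_jc_j\prod_{v\in H}\phi_{v,j},\qquad0<c_j\le\beta,\tag{7}$$

where each $\phi_{v,j}$ is $s_v$ times the signs of some parents of $v$. Choose a bidirected spanning tree of $H$. Let the latent variable on each tree edge $e$ be a vector of independent uniform signs $\sigma_{e,j}$. Give $v\in H$ the conditional density

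$$b_v+\sum_jc_j^{1/|H|}\,\phi_{v,j}\prod_{\text{tree edges }e\ni v}\sigma_{e,j},$$

and give every other variable its base density. All these densities average to 1 over $s_v$ and lie in $[1/2,3/2]$.

Expand the product of the densities over a set $S$. A term survives averaging over the latent signs only if, for each $j$, the set of variables contributing their $j$th summand is empty or is all of $H$. Thus

$$q[S]=\prod_{v\in S}b_v+\mathbf 1_{H\subseteq S}\,\Psi\prod_{v\in S\setminus H}b_v.\tag{8}$$

For the first model take $H=D$ and $\Psi_1=\beta\prod_{v\in D}\chi_v$. For the second take $H=F$ and $\Psi_2=\Psi_1\prod_{v\in F\setminus D}b_v$.

To see that $\Psi_2$ has the form (7), expand it into the terms $\beta4^{-|J|}\prod_{v\in D\cup J}\chi_v$, for $J\subseteq(F\cap Y^*)\setminus D$. For each $u\in F\setminus(D\cup J)$, multiply the term by $s_u^2=1$. Assign one copy of $s_u$ to $u$ and the other to a child of $u$ in $F$.

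By (8), the two models have the same $q[V]$. Since $D\subseteq Y^*$ and $F\not\subseteq Y^*$, their c-factors on $Y^*$ differ by $\Psi_1\prod_{v\in Y^*\setminus D}b_v$. By (6), their interventional means of $\prod_{v\in Y}s_v$ differ by $\beta4^{-|Y^*\setminus D|}$. Hence the probabilities of some sign vector of $Y$ differ by at least $\beta8^{-n}$. Label that vector $y$. ∎

### 4.2 Simulating the additional latent variables

We use the device of Example 1, which goes back to Robins and Ritov (1997).

*Proof of the lower bound in Theorem 3.* Write $2\lfloor k_v/2\rfloor$ of the values of each covariate as pairs consisting of a sign and a *tag*. For each treatment and outcome, use two values, including the queried one, and a single tag. Unused values have probability zero, and children treat them as some fixed used value. Every variable has at least $k_v/B$ tags.

Fix either model $j\in\{1,2\}$ of Lemma 3. It uses fewer than $n$ bidirected edges that are absent from $G$. For each such edge $e=\{u,v\}$, the set $\mathrm{sep}(u,v)$ has size at least $K^*$. It therefore has at least $N=K^*/B^n$ tag configurations, which we call the *cells* of $e$. Let $h_e$ assign to every cell an independent draw of the latent variable of $e$, independently over $e$.

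Define a model $M_h$ as follows. Each variable first draws a uniform tag. It then draws its sign as in model $j$, with the latent variable of each added edge $e$ replaced by the value of $h_e$ at the current cell. Both endpoints of $e$ can read this cell, so $M_h$ is a model on $G$. Its CPT rows are within a factor 3 of one another, and each queried treatment value has probability at least $1/4$. Hence $M_h\in\mathfrak M$.

The effect $\theta_h$ is an average, over tag vectors, of numbers in $[0,1]$ whose means over $h$ equal $\theta_j$. Two of these numbers are independent unless their tag vectors share a cell. Therefore

$$\mathbb E_h\theta_h=\theta_j,\qquad\operatorname{Var}_h\theta_h\le n/N.\tag{9}$$

Now generate an *ideal* dataset of $t$ rows, with uniform tags and with signs drawn independently from model $j$ on $G^-$. By Lemma 3, its distribution does not depend on $j$.

Define $h_e$ on each visited cell to be the latent value used by the first row that visits it, and draw its remaining values independently. This $h$ has the required distribution and is independent of the tags, the original latent variables and the private noise. Regenerate the signs using $h$ and these same three ingredients. Given $h$, the result is a sample of $t$ independent rows from $M_h$.

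The two datasets differ only in rows that repeat a cell of an earlier row. The expected number of such rows is at most $nt^2/N$. By Markov's inequality, there are more than $\rho t$ of them with probability at most

$$p=\min\{nt^2/N,\ nt/(\rho N)\}.$$

Put $\epsilon_0=\beta8^{-n}/5$, and suppose an estimator satisfies Definition 3 with $\epsilon\le\epsilon_0$. By (9) and Chebyshev's inequality, its value on the ideal dataset is within $2\epsilon_0$ of $\theta_j$ with probability at least $2/3-p-n/(N\epsilon_0^2)$. The events for $j=1$ and $j=2$ are disjoint. Consequently

$$p+n/(N\epsilon_0^2)\ge1/6.$$

If $N\ge12n/\epsilon_0^2$, then $p\ge1/12$, which gives

$$t\ge\max\Bigl\{\sqrt{N/(12n)},\ \rho N/(12n)\Bigr\}.$$

Otherwise $K^*$ is bounded by a constant, and the claim follows from $t\ge1$. ∎

## 5 Comparison with Estimand Widths

In this section treatments and outcomes are binary, and every covariate has $k$ values.

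### 5.1 Benchmarks

The table lists the three semi-Markovian benchmarks of Dechter et al. (2024), with the widths they report for their estimands.

| Diagram | Treewidth | Hypertree width | Hedge width |
|---|---|---|---|
| Chain, 99 variables | 98 | 1 | 1 |
| Cone cloud | 14 | 2 | 1 |
| Diamond | 16 | 2 | 1 |

In each diagram two families share at most one variable, so $\omega\le1$. Each also has a treatment $X_i$ and a path $X_i\to W\to W'$ with $W,W'\in Y^*$ and $X_i\leftrightarrow W'$. Adding $W\leftrightarrow W'$ destroys identifiability, so $\omega=1$. The amount of data needed is thus at most linear in $k$. The plug-in can need much more.

**Proposition 1 (plug-in on the chain).** *Consider the chain $V_0\to\dots\to V_{2l}$ with edges $V_{2i}\leftrightarrow V_{2i+2}$, treatment $V_0$ and outcome $V_{2l}$. Its ID estimand, with $v_{2l}=y$, is*

$$\sum_{v_1,\dots,v_{2l-1}}\ \prod_{i\text{ odd}}P(v_i\mid x,v_1,\dots,v_{i-1})\sum_{x'}P(x')\prod_{i>0\text{ even}}P(v_i\mid x',v_1,\dots,v_{i-1}).$$

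*If no two rows agree on all the covariates, its empirical plug-in, with $0/0=0$, equals $\hat P(x,y)$.*

*Proof.* A nonzero term requires a row beginning with $(x,v_1,\dots,v_{2l-1})$ and a row equal to $(x',v_1,\dots,v_{2l-1},y)$. These must be the same row, so $x'=x$. The term then telescopes to $\hat P(x,v_1,\dots,v_{2l-1},y)$. ∎

Under the uniform distribution, with $t\to\infty$ and $t=o(k^{(2l-1)/2})$, the plug-in therefore converges to $1/4$ although the effect is $1/2$.

### 5.2 Arbitrary estimands

By an *estimand* we mean any expression in marginal and conditional tables of $P$ that equals $\theta$ in all strictly positive models with the given domain sizes. Hedge width is a lower bound on the dimension of every estimand, and it can be much smaller than all of them.

**Proposition 2.** *(a) For $k$ sufficiently large in terms of $n$, every estimand contains a table on at least $\omega$ covariates. (b) In the ladder, where $\omega=1$, every estimand contains a table on at least $d$ covariates.*

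*Proof.* In both parts we use smaller domains. They extend to exactly $k$ values, with strict positivity, by splitting values uniformly at random.

(a) Assume $\omega\ge1$. Apply Lemma 3 to the diagram in which all pairs sharing at least $\omega$ covariates are joined. For each added edge, let every covariate carry an independent uniform vector of $2^n$ signs in its tag. Replace the latent variable of that edge by the coordinatewise product of these vectors over the covariates in its separator. This gives two models on $G$ with effects $\theta_1\ne\theta_2$.

A table on fewer than $\omega$ covariates omits a covariate from each such separator. The simulated latent variables are then uniform, mutually independent, and independent of the tags in the table. The table is therefore the same in both models.

(b) Let the pairs $(z_i,w_i)$ be independent pairs of signs with density $1+z_iw_i/2$. Put $P(x\mid z)=2^{-d}\prod_i(1+z_i/2)$. Let $Y$ be uniform when $X\ne x$, and define two models by

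$$P(y\mid x,w)=\tfrac12\pm\tfrac14\,5^{-d}\prod_i(1-4w_i).$$

Their effects are $\frac12\pm\frac14 5^{-d}$. At each value of $(X,Y)$, their joint distributions differ by a multiple of

$$\prod_i(1+z_iw_i/2)(1+z_i/2)(1-4w_i).$$

The $i$th factor sums to zero over $(z_i,w_i)$. The models thus agree on every table that omits both $Z_i$ and $W_i$ for some $i$. ∎

### 5.3 Uncorrupted data

When $\rho=0$, an estimator can sometimes exploit the few rows that repeat a cell. This is why the bounds of Theorem 3 then differ by a square. Both ends of the range occur.

**Proposition 3.** *(a) In Example 1, for every integer $L\ge1$ there is an $\epsilon>0$ with $t^*(\epsilon,0)=\Omega(k^{dL/(L+1)})$. (b) For every $d\ge3$ there is a query with $\omega=d$ and $t^*(\epsilon,0)=O(k^{d/2})$ for each fixed $\epsilon>0$.*

*Proof.* (a) We match moments, as do Zeng et al. (2024). Since $1/\pi$ is not a polynomial, there are two distributions of $\pi\in[1/3,2/3]$ with the same first $L$ moments and different means of $1/\pi$.

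Let $Z=(Z_1,\dots,Z_d)$ be uniform, and draw the numbers $\pi_z=P(x\mid z)$ independently from one of the two distributions. Put $P(y\mid x,z)=1/(4\pi_z)$, and let $Y$ be uniform when $X\ne x$. These models lie in $\mathfrak M$, and as $k\to\infty$ their effects concentrate at two different values.

The distribution of $(X,Y)$ given $z$ is affine in $\pi_z$. The two distributions of the dataset therefore agree unless some $z$ occurs more than $L$ times. That event has probability at most $t^{L+1}/k^{dL}$, which gives the bound.

(b) Take the edges $X_1\to Y_1$, $X_2\to Y_2$, $X_1\leftrightarrow Y_2$ and $X_2\leftrightarrow Y_1$. Add independent roots $Z_1,\dots,Z_d$ as parents of both outcomes. Adding $Y_1\leftrightarrow Y_2$ creates a hedge, so $\omega=d$. The effect is

$$\theta=\sum_zP(z)\,P(y_1\mid x_1,z)\,P(y_2\mid x_2,z)=\sum_z\frac{P(x_1,y_1,z)\,P(x_2,y_2,z)}{P(z)\,P(x_1)\,P(x_2)}.$$

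Use $O(k\log k)$ rows to estimate the single-variable marginals. Call a value of $Z_i$ *heavy* if its frequency is at least $\epsilon/k$. By Chernoff bounds, with probability at least $0.9$, the heavy values and the treatment values have relative error at most $\epsilon$, and every other value of each $Z_i$ has probability at most $2\epsilon/k$. Let $\hat P(z)$ be the product of the estimated marginals.

Take two further batches of $t$ rows. Score a pair consisting of one row from each batch by $1/(\hat P(z)\hat P(x_1)\hat P(x_2))$ if the first has $(x_1,y_1)$, the second has $(x_2,y_2)$, and both have the same $z$ with all coordinates heavy. Otherwise score it zero.

The score has mean $\theta+O(\epsilon)$ and second moment $O(k^d)$. Its conditional mean given either row is $O(1)$. Its average over all $t^2$ pairs therefore has variance $O(k^d/t^2+1/t)$. Chebyshev's inequality and a rescaling of $\epsilon$ finish the proof, since $k\log k=O(k^{d/2})$. ∎

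## 6 Conclusion

The paper gives a graph parameter for the amount of data that a causal query requires. Under bounded overlap, the critical size determines the robust sample complexity up to factors independent of the domain sizes, and it determines the ordinary sample complexity up to a square. It is computed by testing identifiability after the large separators have been turned into confounding edges. It complements treewidth and hypertree width, which measure the time needed to evaluate a chosen estimand.

Some restriction like Definition 2 is necessary: if each $W_i$ may copy $Z_i$ exactly, the ladder contains the back-door problem with $d$ covariates. It remains open to determine the exact exponent for each diagram when no corruption is allowed, to find the best dependence on $n$ and $\epsilon$, and to decide when the critical size can be attained in polynomial time.
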